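\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,framed,eurosym}
\newcommand{\Euro}{\textup{\euro}}
\newcommand{\BM}{\textsc{Bankruptcy Minimization}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\newtheorem{definition}{Definition}

\title{Bankruptcy Minimization in the Interval Debt Model:\\
A Short Hardness Proof with Three Banks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Interval Debt Model of Friedetzky, Kutner, Mertzios, Stewart and Trehan, each debt between two banks is to be paid within a given time interval. \BM{} asks for a payment schedule under which at most $k$ banks ever miss a deadline. Those authors proved that this problem is weakly NP-complete for $k=16$ on a fixed network of 32 banks (with parallel debts allowed), whether payments are all-or-nothing, integral or fractional. We give a short proof of their theorem which needs only three banks and $k=1$. For integral and fractional payments, three inequalities replace the original case analysis; the all-or-nothing case takes one further paragraph. We also show that, for integral and fractional payments, the problem on two banks is solvable in polynomial time.
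\end{abstract}

\section{Introduction}

Whether a bank meets its deadlines depends on when its debtors pay, as well as on how much they pay. The \emph{Interval Debt Model} (IDM) of Friedetzky, Kutner, Mertzios, Stewart and Trehan~\cite{FKMST} turns this choice of timing into a scheduling problem. A striking result of theirs is that the problem is hard even on a network of constant size: \BM{} is weakly NP-complete on a fixed digraph with 32 nodes when 16 bankruptcies are permitted~\cite[Theorem~2]{FKMST}. This holds in each of the All-or-Nothing (AoN), Partial Payments (PP) and Fractional Payments (FP) variants of the model. The purpose of this paper is to prove that theorem simply.

\paragraph*{Financial Networks}
Much of the algorithmic work on networks of debts starts from the static clearing model of Eisenberg and Noe~\cite{EN01}. Egressy and Wattenhofer~\cite{EW21} show that several bailout problems in static networks are NP-hard, using reductions that create a bank for every vertex and every edge of a graph. Cs\'aji, Mateiu, Popa and Schlotter~\cite{CMPS26} study the cancellation of cycles of debt. They show that minimizing the number of defaults in this way is NP-hard, but that one can decide in polynomial time whether it can be brought down to at most one. In the IDM, as we shall see, one bankruptcy is enough for hardness even with fractional payments.

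\paragraph*{Temporal Graphs}
The edges of a temporal graph carry time labels, as in the work of Kempe, Kleinberg and Kumar~\cite{KKK02}. A reduction can therefore lay its input out along the time axis and reuse a fixed set of nodes. The reduction of~\cite{FKMST} does this with an instance of \textsc{Equal Cardinality Partition}. It routes money through gadgets built around 14 banks that are bankrupted by very large debts. Its correctness is established by following the possible payments case by case through time, first for PP and then, in outline, for FP. We know of no other proof of the theorem.

\paragraph*{Contributions}
We prove that \BM{}, with amounts written in binary and parallel debts allowed, is NP-complete in all three variants with three banks and $k=1$ (Theorem~\ref{thm:main}). The statement for 32 banks and $k=16$ follows by adding banks that never pay anything (Corollary~\ref{cor:32}). The hardness proof assumes only that \textsc{Partition} is NP-hard.

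We keep three ideas from~\cite{FKMST}. Each input integer has its own round, unwanted debts are cancelled by payments around cycles, and a bank that is allowed to fail must pay a fee before it may keep any cash. Two changes remove the case analysis. First, the fee equals the input integer of the round, so that summing one linear inequality over the rounds excludes every schedule that pays a fee only in part. Second, a single large sum circulates among the three banks and does the work of the routing gadgets. The argument is the same for PP and FP. For AoN we use a folded form of the short reduction in~\cite[Theorem~6(a)]{FKMST}, which we give in full.

There are two supplements, neither of which is needed for Theorem~\ref{thm:main}. Theorem~\ref{thm:static} reproves in a few lines the hardness result of~\cite[Theorem~1]{FKMST} for acyclic networks with a single time step. Theorem~\ref{thm:two} solves the PP and FP variants on two banks in polynomial time. Thus, unless $\mathrm{P}=\mathrm{NP}$, three is the least number of banks for which those variants are NP-complete. This answers a question in~\cite[Section~4]{FKMST}.

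Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} contains the results, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Interval Debt Model}\label{sec:model}

The model and the problem defined in this section are those of~\cite{FKMST}.

\subsection{An illustrative example}

Suppose that a bank $v$ holds \Euro2. It owes \Euro1 to $w$ at time~1, and it owes \Euro2 to $u$, payable at times 1 and~2. Let $x$ and $y$ be the amounts that it pays to $u$ and to $w$ at time~1. The model forbids a bank to keep cash with which it could serve an overdue debt. So $v$ may choose $(x,y)=(0,1)$ and keep \Euro1. It may also choose $(x,y)=(2,0)$ and go bankrupt with no cash. But even with fractional payments it may not choose the average $(1,\frac12)$, which leaves it with both cash and an overdue debt. Our reduction presents $v$ with one such choice for each input integer.

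\subsection{Formal setting}

An \emph{IDM instance} $(G,D,A^0)$ consists of the following.
\begin{itemize}
\item A digraph $G$, possibly with parallel edges. Its nodes are \emph{banks} and its edges are \emph{debts}, directed from debtor to creditor.
\item For each debt $e$, its \emph{terms} $D(e)=(a,t_1,t_2)$, which are positive integers with $t_1\le t_2$. We call $a$ the \emph{amount} and $[t_1,t_2]$ the \emph{window} of $e$, and say that $e$ is \emph{released} at time $t_1$. We write $a@[t_1,t_2]$, or $a@t$ if $t_1=t_2=t$.
\item A vector $A^0$ that gives each bank $z$ its initial cash $c_z^0$, a non-negative integer.
\end{itemize}
The \emph{lifetime} $T$ is the largest $t_2$. Merging parallel edges of $G$ gives the \emph{underlying digraph}. As in~\cite{FKMST}, a fixed network means a fixed underlying digraph, with no bound on the number of parallel debts. Numbers are written in binary, and \emph{weakly NP-complete} means NP-complete under this encoding, with no claim made about unary encoding.

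\subsection{Schedules}

A \emph{schedule} specifies a payment $p_e^t\ge0$ for each debt $e$ and each time $t\in\{1,\dots,T\}$. Payments are rational in the FP variant and integral in the PP variant. In the AoN variant, $p_e^t$ is either $0$ or the whole amount of $e$. The cash $c_z^t$ of a bank $z$ at time $t$ is $c_z^{t-1}$, plus what $z$ receives at time $t$, minus what $z$ pays at time $t$. All payments at one time are simultaneous, so money may be forwarded at once or sent around a cycle of banks that have no cash. A debt $a@[t_1,t_2]$ is \emph{overdue} at time $t\ge t_2$ if less than $a$ has been paid on it up to and including time~$t$.

\begin{definition}\label{def:valid}
A schedule is \emph{valid} if
\begin{itemize}
\item[(i)] no debt is overpaid or receives a payment before its release, and no bank ever has negative cash; and
\item[(ii)] no bank is \emph{withholding}: if a debt of $z$ with amount $a$ is overdue at time $t$, then $c_z^t=0$ in the PP and FP variants, and $c_z^t<a$ in the AoN variant.
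\end{itemize}
A bank is \emph{bankrupt} in a schedule if one of its debts is overdue at some time.
\end{definition}

A bankrupt bank continues to make and receive payments, and overdue debts may be paid late. We use three immediate consequences of the definitions. The total cash of all banks is constant. A valid PP schedule is a valid FP schedule. Finally, a bank that is \emph{insolvent}, meaning that it owes more than the sum of its initial cash and the debts owed to it, is bankrupt in every valid schedule.

\subsection{Canonical instances}\label{sec:canonical}

As observed in~\cite{FKMST}, we may assume that $T$ is at most twice the number of debts. To see this, call a time \emph{extremal} if it is an endpoint of a window. In a valid schedule, postpone each payment made at a non-extremal time to the next extremal time. At extremal times, the cash and the overdue debts are unchanged. At any other time, they are now those of the preceding extremal time (or of time~$0$). The new schedule is therefore valid and has the same bankrupt banks. Hence the non-extremal times can be deleted.

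\subsection{Problem definition}

\begin{framed}
\noindent\underline{\BM}
\begin{description}
\item Instance: an IDM instance and an integer $k$
\item Yes-instance: some valid schedule has at most $k$ bankrupt banks.
\end{description}
\end{framed}

\begin{lem}\label{lem:np}
\BM{} is in NP in each of the three variants.
\end{lem}

\begin{proof}
By Section~\ref{sec:canonical}, a schedule has polynomially many entries. Its validity and its bankruptcies can be checked directly. For AoN and PP the entries are integers bounded by the amounts, so the schedule is a certificate.

For FP we must also bound the denominators. Given a valid schedule $\sigma$, take the linear constraints $p_e^t\ge0$ and those of Definition~\ref{def:valid}(i). Add the equation $c_z^t=0$ whenever it holds in $\sigma$, and the equation saying that $e$ is fully paid by time $t$ whenever that holds in $\sigma$. Every rational solution is a valid schedule whose bankrupt banks are also bankrupt in $\sigma$. A feasible rational system of linear inequalities has a rational solution of polynomial bit size~\cite[Chapter~10]{Sch86}, and such a solution is a certificate.
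\end{proof}

\section{Our results}\label{sec:results}

Section~\ref{sec:hard} contains the reductions, and Section~\ref{sec:poly} the algorithm for two banks.

\subsection{Hardness results for \BM}\label{sec:hard}

\begin{thm}\label{thm:main}
In each of the AoN, PP and FP variants, \BM{} is weakly NP-complete on instances in which $k=1$ and the underlying digraph is the complete digraph on three nodes.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:np}, only hardness needs proof. We reduce from the following NP-complete problem~\cite{Karp72,GJ79}.\smallskip

\noindent\underline{\textsc{Partition}}
\begin{description}
\item Instance: positive integers $a_1,\dots,a_n$, in binary, with even sum $2K$
\item Yes-instance: $\sum_{i\in I}a_i=K$ for some $I\subseteq\{1,\dots,n\}$.
\end{description}

We first treat PP and FP together. There are three banks $u$, $v$ and $w$. Bank $u$ starts with cash $C=11K$, and the other two start with nothing. The lifetime is $T=4n$. There are four \emph{long} debts, each with window $[1,T]$, whose amounts are
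\[
u\to v:\ 2K,\qquad v\to u:\ 2K,\qquad w\to v:\ K,\qquad v\to w:\ 2K.
\]
Time is divided into $n$ \emph{rounds} of four \emph{steps}, where step $j$ of round $i$ is time $4(i-1)+j$. Round $i$ has the following seven \emph{short} debts, each released and due at the step shown.
\begin{center}
\begin{tabular}{cll}
\toprule
step & \multicolumn{2}{l}{short debts of round $i$}\\
\midrule
1 & $u\to v:\ 2a_i$ & $v\to w:\ a_i$ \ (the \emph{fee})\\
2 & $v\to u:\ 2a_i$ & $u\to w:\ C$\\
3 & $w\to v:\ C+a_i$ & \\
4 & $v\to w:\ C$ & $w\to u:\ C$\\
\bottomrule
\end{tabular}
\end{center}
This completes the construction, which takes polynomial time. On the short debts of round $i$, bank $v$ owes $C+3a_i$ and is owed the same. On the long debts it owes $4K$ and is owed $3K$. So $v$ is insolvent.

\begin{clm}\label{clm:yes}
If $\sum_{i\in I}a_i=K$, then there is a valid PP schedule in which only $v$ is bankrupt.
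\end{clm}

\begin{proof}
Pay every short debt on time, except that for $i\notin I$ the fee of round $i$ is paid at step~3. On the long debts, make these payments in round $i$:
\begin{itemize}
\item if $i\in I$, then $w$ pays $a_i$ to $v$ at step~2, and $v$ pays $a_i$ to $w$ at step~3;
\item if $i\notin I$, then $v$ pays $2a_i$ to $u$ at step~1, and $u$ pays $2a_i$ to $v$ at step~2.
\end{itemize}
Over the four steps of round $i$, the cash of $(u,v,w)$ evolves as follows:
\[
(C,0,0)\ \xrightarrow{1}\
\left\{\begin{array}{ll}
(C-2a_i,\,a_i,\,a_i)&\text{if }i\in I\\
(C,0,0)&\text{if }i\notin I
\end{array}\right\}
\ \xrightarrow{2}\ (0,0,C)\ \xrightarrow{3}\ (0,C,0)\ \xrightarrow{4}\ (C,0,0).
\]
Both $I$ and its complement have sum $K$. Hence the long debt $v\to w$ is half paid, and the other three long debts are paid exactly. So only $v$ ever has an overdue debt. It has one only at steps 1 and~2 of the rounds $i\notin I$ and at time $T$, and at all these times it has no cash. The schedule is therefore valid.
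\end{proof}

\begin{clm}\label{clm:no}
If some valid FP schedule has at most one bankrupt bank, then $a_1,\dots,a_n$ is a yes-instance of \textsc{Partition}.
\end{clm}

\begin{proof}
The bankrupt bank is $v$, so $u$ and $w$ pay each of their short debts in full at its step. Let $x_i$ and $y_i$ be the total amounts that $v$ pays to $u$ and to $w$, respectively, at step~1 of round $i$.

By the end of step~3 of round $i$, bank $v$ has received at least $iC$. Its debts released so far total at most $4K+3\sum_j a_j+(i-1)C=iC-K$. So at that time $v$ has positive cash, and hence no overdue debt. In particular, each short debt $v\to u$ is settled within its own round. Every $x_i$ is thus paid on the long debt $v\to u$, and
\begin{equation}\label{eq:x}
\sum_i x_i\le 2K.
\end{equation}

During steps 1 and~2 of round $i$, bank $w$ receives at least $y_i+C$. It cannot hold more than the total cash $C$, so it pays out at least $y_i$ during these steps. The only debt that it can pay then is its long debt. Hence
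\begin{equation}\label{eq:y}
\sum_i y_i\le K.
\end{equation}

At step~1 of round $i$, bank $v$ receives at least $2a_i$. If $y_i<a_i$, then the fee is overdue, so $v$ keeps nothing and $x_i+y_i\ge 2a_i$. Thus $y_i\ge a_i$ or $x_i+y_i\ge 2a_i$. In either case,
\begin{equation}\label{eq:key}
x_i+2y_i\ge 2a_i,\qquad\text{with equality only if } y_i\in\{0,a_i\}.
\end{equation}

Summing \eqref{eq:key} and using \eqref{eq:x} and \eqref{eq:y} gives
\[
4K=\sum_i 2a_i\ \le\ \sum_i x_i+2\sum_i y_i\ \le\ 4K.
\]
So equality holds throughout. Each $y_i$ is $0$ or $a_i$, and $\sum_i y_i=K$, as required.
\end{proof}

Since a valid PP schedule is a valid FP schedule, the two claims prove the theorem for both variants.

For AoN we take the same three banks, now with no cash at all. Bank $u$ owes $w$ the $n$ debts $a_i@[1,2]$, and $w$ owes $u$ the two debts $K@1$ and $K@2$. There is also one debt $1@3$ on each of $u\to v$, $v\to u$ and $w\to v$, and there are two on $v\to w$. Again $v$ is insolvent. As there is no cash, in a valid schedule each bank pays exactly what it receives at each time. If only $v$ is bankrupt, then at time~1 bank $u$ receives exactly $K$, so it pays a set of the debts $a_i$ with sum $K$. Conversely, suppose that $\sum_{i\in I}a_i=K$. Let $u$ pay the debts $a_i$ with $i\in I$ at time~1 and the rest at time~2. Pay all other debts on time, except for one debt $v\to w$, which is never paid. All cash stays at zero, so the schedule is valid, and only $v$ is bankrupt.
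\end{proof}

The case $N=32$, $k=16$ of the next statement is Theorem~2 of~\cite{FKMST}.

\begin{cor}\label{cor:32}
Fix $k\ge1$ and $N\ge k+2$. There is a digraph $H$ on $N$ nodes such that, in each of the three variants, \BM{} is weakly NP-complete on instances with this $k$ and underlying digraph $H$.
\end{cor}

\begin{proof}
To the instances of Theorem~\ref{thm:main}, add $k-1$ banks that have no cash and each owe $1@1$ to $u$, together with $N-k-2$ isolated banks. The new banks can never make a payment, and exactly $k-1$ of them are bankrupt.
\end{proof}

We turn to the opposite regime, with many banks and a single time step. The use of vertex banks and edge banks below is in the style of Egressy and Wattenhofer~\cite{EW21}.

\begin{thm}\label{thm:static}
In each of the three variants, \BM{} (with $k$ part of the input) is NP-complete on instances with $T=1$, amounts at most \Euro3 and initial cash at most \Euro1 per bank, in which $G$ is acyclic with out-degree at most~2, in-degree at most~3 and no directed path of more than two edges.
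\end{thm}

\begin{proof}
It is NP-complete to decide whether a graph $H$ of maximum degree at most~3 has a vertex cover of size at most $\ell$~\cite{GJS76}. Delete any isolated vertices. For each edge of $H$, create a bank that holds \Euro1 and owes $1@1$ to each of its two endpoints. Each vertex $z$ is a bank with no cash that owes $\deg(z)@1$ to a sink of its own. Set $k=|E(H)|+\ell$.

Every edge bank is insolvent. A vertex bank avoids bankruptcy only if it receives the whole euro of every incident edge, so the bankrupt vertex banks form a vertex cover. Conversely, given a vertex cover, let each edge bank pay its euro to its endpoint outside the cover if there is one, and to either endpoint otherwise. Let each vertex bank pay as much as its income and the variant allow. This schedule is valid, and no vertex outside the cover is bankrupt. Lemma~\ref{lem:np} completes the proof.
\end{proof}

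This gives Theorem~1 of~\cite{FKMST}, which allows initial cash up to \Euro3 and has a longest path of length~4. To obtain exactly that length, add a disjoint path of debts $1@1$ whose first bank holds \Euro1.

\subsection{A polynomial-time algorithm}\label{sec:poly}

Deleting $v$ from the AoN construction in Theorem~\ref{thm:main} shows that the AoN variant is already NP-hard with two banks and $k=0$. The other two variants behave differently.

\begin{thm}\label{thm:two}
In the PP and FP variants, \BM{} on two banks is solvable in polynomial time.
\end{thm}

\begin{proof}
Assume that $T$ is bounded as in Section~\ref{sec:canonical}. Discard any debt of a bank to itself, since it can be paid on time without affecting cash. For each of the four sets $S$ of banks, we decide whether there is a valid schedule in which no bank of $S$ is bankrupt.

For a bank $z$, let $\bar z$ be the other bank. Let $R_z(t)$ be the total amount of the debts of $z$ released by time $t$, and let $W_z(s,t)$ be the total amount of those whose windows lie within $[s,t]$. If the desired schedule exists, then the amounts $P_z(t)$ paid by $z$ up to time $t$ satisfy $P_z(0)=0$ and
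\begin{align}
P_z(t-1)\le P_z(t)&\le\min\{R_z(t),\ c_z^0+P_{\bar z}(t)\}
 &&\text{for both $z$ and } 1\le t\le T,\label{eq:cash}\\
P_z(t)-P_z(s-1)&\ge W_z(s,t)
 &&\text{for $z\in S$ and } 1\le s\le t\le T.\label{eq:hall}
\end{align}
The feasibility of this linear system can be tested in polynomial time. It remains to show that, if it is feasible, then there is a valid PP schedule in which no bank of $S$ is bankrupt.

Each constraint bounds one unknown, or the difference of two, by an integer. Rounding all unknowns down therefore turns any solution into an integer solution. The unknowns are bounded, so we may choose an integer solution that maximizes their sum. Let $z$ pay $P_z(t)-P_z(t-1)$ euros at time $t$. By~\eqref{eq:cash}, cash is never negative. We must allocate these payments to debts.

Suppose that $z\in S$. Then $P_z(T)=R_z(T)$, because $W_z(1,T)=R_z(T)$. Join each euro owed by $z$ to every euro paid by $z$ within the window of that debt. For any set of owed euros, split the union of their windows into maximal intervals and apply~\eqref{eq:hall} to each. This shows that the set has at least as many neighbours as elements. By Hall's theorem there is a perfect matching, and under this allocation $z$ pays every debt on time.

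Suppose that $z\notin S$. Since $P_z\le R_z$, we can allocate its payments in order of time to released debts without overpaying any. The minimum in~\eqref{eq:cash} is non-decreasing in $t$, so raising $P_z(t)$ to this minimum for every $t\ge1$ preserves all the constraints. By maximality, $P_z(t)$ already equals the minimum. At every time, then, $z$ has either paid all its released debts or has no cash, so it is never withholding.
\end{proof}

Condition~\eqref{eq:hall} is the classical interval condition for preemptive scheduling with release times and deadlines~\cite{Horn74}. Linear programming is used in~\cite[Theorem~9]{FKMST} to find FP schedules without bankruptcies on any number of banks.

\section{Conclusion and open problems}\label{sec:conclusion}

The hardness of \BM{} on a fixed network can be produced by a single bankrupt bank. With divisible payments, the rule against withholding obliges that bank either to pay a fee in full or to part with all its cash, and a sequence of such choices encodes \textsc{Partition}. Unless $\mathrm{P}=\mathrm{NP}$, three banks are necessary for this in the PP and FP variants.

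Our reduction, like the original, uses amounts written in binary. It leaves open the question from~\cite{FKMST} of whether the PP and FP variants are NP-hard on a fixed network when amounts are written in unary. It also depends on payments around cycles. How many banks does hardness require in these two variants if the network must be acyclic, and does any constant number suffice?

\end{document}
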